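# Bounded Bad News and Perpetual Innovation

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the overlapping generations model of Garfagnini and Strulovici, the payoffs of technologies lie on a Brownian path, and radical innovation stops almost surely even if the path drifts upward. We show that this conclusion depends on what society remembers about its failures. In our model the young experiment, successes are public, and each failure is transmitted through a report. If reports can carry arbitrarily strong evidence that a failure was severe, the economy stagnates for all parameters. Suppose instead that this evidence is bounded, reports have monotone likelihood ratios, and the drift is positive. Then, for suitable convex costs, every generation innovates radically and the best payoff grows linearly, almost surely and without subsidies. Neither monotonicity nor positive drift can be dropped. When radical innovation has a capacity limit and a constant marginal cost no greater than the drift, we find the exact threshold at which some disclosure policy sustains growth. Saying nothing about the size of failures attains it.

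*JEL Classification*: D83, O31

*Keywords*: Social Learning, Experimentation, Stagnation, Disclosure, Unbounded Beliefs

# 1 Introduction

A drug that works is prescribed, and a faster chip is manufactured. The compounds and designs that lost to them stay in laboratory notebooks. Later researchers may know that an approach was tried and abandoned, but they seldom know by how much it missed. Since Rosenthal (1979), this loss of negative results has mostly been treated as a defect. What does it do to innovation in the long run?

Garfagnini and Strulovici (2012, 2016), henceforth GS, provide a natural setting for the question. Technologies are points of a half-line, and their payoffs form a Brownian path. Each generation either refines technologies behind the frontier (marginal innovation) or pays to move the frontier (radical innovation). GS prove that radical innovation ends in finite time almost surely, even when the drift is positive. They suggest that sustaining it takes outside intervention. Their generations inherit every past payoff exactly, and the conclusion of their 2012 paper leaves imperfect transmission open.

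We keep their technology space and preferences, and we keep every success public. We change only the transmission of failures: a failure generates a public report whose distribution depends on how far it fell short of the best known payoff. Agents are Bayesian and understand how reports are produced.

Our main result identifies the property of reports that decides whether growth is possible. Say that *bad news is bounded* if no report can discriminate arbitrarily well between an enormous shortfall and shortfalls up to some fixed size. If bad news is unbounded, the economy stagnates for all parameters. This covers exact reports and reports with additive noise of any distribution. Conversely, take reports with monotone likelihood ratios and bounded bad news. For every positive drift and every volatility, there are quadratic costs, admissible in GS, under which *every* generation innovates radically with probability one. For a given cost, we obtain a sharp criterion as volatility becomes small.

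The mechanism is an inference about a path that tends to rise. If such a path has stayed below a level for a long time, its endpoint is probably still close to that level. An arbitrarily long run of failures then produces only bounded pessimism. Extending this observation to informative reports is the main technical step, because bounded pieces of evidence can accumulate. Indeed, we construct non-monotone reports, with likelihood ratios arbitrarily close to one, under which every stationary equilibrium stagnates. For monotone reports, we find one function that dominates all posteriors in the likelihood ratio order, whatever the number of failures.

We also solve the disclosure problem exactly when radical innovation has a capacity limit and a constant marginal cost no greater than the drift. At or above an explicit threshold for the ratio of drift to volatility, silence about the size of failures yields perpetual innovation. Below it, every policy that keeps successes public leads to stagnation, including history-dependent and random policies.

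The Brownian representation of technologies goes back to Jovanovic and Rob (1990) and Callander (2011). Wong (2025) and Urgun and Yariv (2025) study forward-looking agents who explore a path continuously and observe it exactly. Their agents stop after a sufficiently large drawdown. Carnehl and Schneider (2025) study research whose value is the reduction of uncertainty. Search can be endless in Benkert and Letina (2024), where it aims at a single discovery that may be infeasible. To our knowledge, no earlier paper determines which forms of transmission overturn the stagnation theorem of GS.

Our dichotomy parallels that of Smith and Sørensen (2000), with the roles reversed. Unbounded signals rescue observational learning in their model, whereas they end experimentation here. Our one-sided condition is close in spirit to the directionally unbounded beliefs of Kartik, Lee, Liu, and Rappoport (2024).

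Finally, the general idea that withholding information can encourage exploration is well established. See Mandler (2011), Kremer, Mansour, and Perry (2014), and Che and Hörner (2018). In our setting every agent knows the best technology and knows that he is exploring, the set of technologies is unbounded, and the growth result requires no designer.

# 2 The Model

Technology $x\ge0$ has payoff $f(x)=\kappa x+\sigma W(x)$, where $W$ is a standard Brownian motion, $\kappa\ge0$ and $\sigma>0$. Generation $t=0,1,\dots$ lives for two periods and tries a technology $x_t$ when young. The origin counts as tried at the outset. At the start of period $t$,

- the *record* $z_t$ is the highest payoff among tried technologies;
- the *frontier* $\bar x_t$ is the largest tried technology;
- the *gap* is $\rho_t=z_t-f(\bar x_t)\ge0$.

The experiment is *radical*, with *step* $y=x_t-\bar x_t$ and cost $c(y)$, if $x_t>\bar x_t$. Otherwise it is *marginal* and costless. Repeating a tried technology counts as marginal.

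**Assumption 1.** *The function $c:[0,\infty)\to[0,\infty]$ is convex, lower semicontinuous and finite near $0$, with $c(0)=0$ and $\lim_{y\to\infty}c(y)/y>(1+\delta)\kappa$.*

Here $\delta\in(0,1)$ is the discount factor. The assumption covers the costs considered by GS, and it also permits a capacity limit.

Only the young experiment; the old use the record technology. This is optimal for the old whenever $c(y)\ge\kappa y$ for all $y$, as for the quadratic costs in Theorem 2. Otherwise it is a restriction. Generation $t$ therefore receives $f(x_t)+\delta z_{t+1}$, less its cost.

An experiment is a *success* if $f(x_t)>z_t$. Otherwise it is a *failure*, with *shortfall* $z_t-f(x_t)$. Later generations always observe which technologies were tried, which ones succeeded, and the payoffs of the successes. Thus the record is public, while the gap need not be.

**Definition 1.** *A* disclosure rule *adds a public message after each experiment. The message may depend on the public history, on the payoffs of all tried technologies, and on independent noise. A* channel *$G$ is the rule that follows a failure with shortfall $\rho$ by a fresh draw from a distribution $G(\cdot\mid\rho)$, called the report, and discloses nothing else.*

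GS study the channel that reports $\rho$ itself. We call the channel with a constant report *silence*.

Let $\mathcal F_t$ be the public information at the start of period $t$. We include in it any independent randomization used by generation $t$, so that $x_t$ is $\mathcal F_t$-measurable. Put $w(u)=u+\delta u^+$. The *value* of an experiment, meaning its expected lifetime payoff in excess of $(1+\delta)z_t$, is

$$J_t(x)=E\big[w(f(x)-z_t)\mid\mathcal F_t\big]-c\big((x-\bar x_t)^+\big).$$

In an *equilibrium*, each $x_t$ maximizes $J_t$. The maximum is nonnegative, since the record technology has value zero. It is attained because $J_t$ is upper semicontinuous and is negative for large $x$.

Let $\mathcal H_t$ add to $\mathcal F_t$ the payoffs of all tried technologies. Given $\mathcal H_t$, the path consists of independent Brownian bridges between tried technologies, followed by a Brownian motion with drift $\kappa$ beyond the frontier. This follows by induction, because choices and messages depend on $f$ only through payoffs already sampled.

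**Definition 2.** *Innovation is* perpetual *if, almost surely, every generation innovates radically. The economy* stagnates *if radical innovation almost surely occurs finitely often and $E[\lim_t z_t]<\infty$.*

# 3 How Beliefs Govern Innovation

Let $\xi$ be standard normal, with density $\phi$ and distribution function $\Phi$, and write $\phi_0=\phi(0)$. With a known gap $\rho$, a step $y$ has value

$$j(\rho,y)=E\,w(\kappa y-\rho+\sigma\sqrt y\,\xi)-c(y).$$

The function $w$ has slopes between $1$ and $1+\delta$, is subadditive, and satisfies $w(u)\ge(1+\delta)u$. Hence

$$j(0,y)-(1+\delta)\rho\le j(\rho,y)\le j(0,y)-\rho,\tag{1}$$

$$(1+\delta)(\kappa y-\rho)-c(y)\le j(\rho,y)\le w(\kappa y-\rho)+\delta\phi_0\sigma\sqrt y-c(y).\tag{2}$$

In particular, a step has negative value if it exceeds

$$\bar y=\max\{y:\ c(y)\le(1+\delta)\kappa y+\delta\phi_0\sigma\sqrt y\}<\infty.$$

The function $v(\rho)=\max_{y\ge0}j(\rho,y)$ has slopes between $-(1+\delta)$ and $-1$. Moreover $v(0)>0$, since $\sqrt y$ dominates $c(y)$ near zero. Its unique zero $\tilde\rho$ is the gap at which a fully informed agent gives up radical innovation. The deterministic counterpart of this cutoff is

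$$\hat\rho=\max_{y\ge0}\Big\{\kappa y-\frac{c(y)}{1+\delta}\Big\}.$$

For $\rho\ge\hat\rho$ we have $w(\kappa y-\rho)-c(y)\le\hat\rho-\rho$. So (2) gives

$$\hat\rho\le\tilde\rho\le\hat\rho+\delta\phi_0\sigma\sqrt{\bar y}.\tag{3}$$

Following GS, define the values of radical and marginal innovation by

$$V_t^R=\max_{y\ge0}E[j(\rho_t,y)\mid\mathcal F_t],\qquad V_t^M=\max_{x\le\bar x_t}J_t(x).$$

The next two propositions hold in every equilibrium under every disclosure rule. Their constants do not depend on the date or the history.

**Proposition 1 (Radical Innovation).** *Fix $b>\tilde\rho$. There are $\underline y,\alpha,p_*>0$ such that, whenever generation $t$ innovates radically:*

1. *its step lies in $[\underline y,\bar y]$, and $E[\rho_t\mid\mathcal F_t]\le v(0)$;*
2. *$P(\rho_t\le b\mid\mathcal F_t)\ge\alpha$;*
3. *it succeeds with conditional probability at least $p_*$.*

Since $f(x)/x\to\kappa$, perpetual innovation implies $z_t/\bar x_t\to\kappa$ and $\liminf z_t/t\ge\kappa\underline y$. With positive drift, it therefore means linear growth.

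**Proposition 2 (Marginal Innovation).**

1. *$V_t^M\le\delta\phi_0\sigma\sqrt{\bar y}/2$ for all $t$, and $V_t^M>0$ for $t\ge1$.*
2. *For each $\varepsilon>0$ there is $p(\varepsilon)>0$ such that a marginal experiment of value at least $\varepsilon$ ends radical innovation forever with conditional probability at least $p(\varepsilon)$.*

The second part describes a danger that no disclosure rule can remove. A large success behind the frontier is public, and it proves that the gap is large.

# 4 Innovation Cycles: All or Nothing

Call an equilibrium *stationary* if radical steps depend only on the current belief about the gap, and ties between $V_t^R$ and $V_t^M$ are resolved in favor of radical innovation. This restricts only the choice among equally good experiments.

**Theorem 1.** *Under any channel, in any stationary equilibrium, either innovation is perpetual or the economy stagnates.*

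In such equilibria, growth has probability zero or one, and radical and marginal innovation cannot alternate forever. The reason is that the process restarts after each success at the frontier. A history that leads to marginal innovation would therefore recur, and each recurrence exposes the economy to Proposition 2.

# 5 Radical Innovation: Bad News and Long-Run Growth

For $b\ge0$, let $\Lambda(b)$ be the smallest constant such that

$$\liminf_{\rho\to\infty}G(A\mid\rho)\le\Lambda(b)\sup_{0\le\rho\le b}G(A\mid\rho)$$

for every measurable set $A$ of reports. Put $\Lambda(b)=\infty$ if no finite constant works. The function $\Lambda$ is nonincreasing and at least $1$.

**Definition 3.** *The* resolution *of a channel is $r=\inf\{b:\Lambda(b)<\infty\}$. Bad news is* bounded *if $r<\infty$. A channel is* monotone *if reports are real and have densities $g(s\mid\rho)$, relative to a $\sigma$-finite measure, such that*

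$$g(s\mid\rho')\,g(s'\mid\rho)\le g(s\mid\rho)\,g(s'\mid\rho')\qquad(s\le s',\ \rho\le\rho').\tag{4}$$

Condition (4) is the monotone likelihood ratio property (Milgrom 1981). Some examples:

- Silence is monotone, with $r=0$.
- A grade stating which of finitely many intervals contains the shortfall is monotone, and $r$ is the highest cutoff.
- A report equal to the shortfall plus independent noise has $r=\infty$, whatever the law of the noise. To see this, take $A=[M,\infty)$ with $M$ large.
- A report with Gaussian noise that is then capped at $M$ is monotone with $r=0$, however high the cap.

**Theorem 2 (Main Result).** *Fix $\kappa>0$, $\delta\in(0,1)$ and a monotone channel. The following statements hold in every equilibrium.*

1. *If bad news is unbounded, the economy stagnates for every $\sigma$ and every cost.*
2. *If bad news is bounded, then for every $\sigma$, innovation is perpetual under the cost $c(y)=\kappa y+\eta y^2$ for all sufficiently small $\eta>0$.*
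3. *For a fixed cost and all sufficiently small $\sigma$, innovation is perpetual if $r<\hat\rho$, and the economy stagnates if $r>\hat\rho$.*

The theorem follows from two quantitative results. The first needs no monotonicity.

**Theorem 3 (Stagnation).** *Under any channel with $r>\tilde\rho$, the economy stagnates in every equilibrium.*

The proof avoids computing posteriors. If radical innovation continues, agents must keep assigning substantial probability to a moderate gap. This bounds the probability of a long run of very bad reports. A truly bad stretch of the path produces such runs more often than the bound allows.

**Theorem 4 (Growth).** *Let $\kappa>0$ and let the channel be monotone. Suppose that $\Lambda=\Lambda(a)<\infty$ for some $a\in[0,\hat\rho)$, and put $\varepsilon=\hat\rho-a$. If*

$$\sigma\sqrt{\bar y}\le\varepsilon/2\qquad\text{and}\qquad 2\cdot10^5\,\Lambda^4\sigma^2\le\kappa\varepsilon,\tag{5}$$

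*then innovation is perpetual in every equilibrium. Almost surely, every step is at least $\varepsilon/(8\kappa)$, and*

$$E[\rho_t\mid\mathcal F_t]\le a+2\Lambda\sigma^2/\kappa\qquad\text{for all }t.\tag{6}$$

The true gap exceeds every bound infinitely often, since each step can produce a large drop. Its conditional expectation nevertheless stays bounded. We have not optimized the constants in (5), and for silence a much weaker condition suffices.

**Proposition 3 (Silence).** *Let $\kappa>0$. Under silence, innovation is perpetual in every equilibrium if*

$$(1+\delta)\big(\hat\rho-2\sigma^2/\kappa\big)>\delta\phi_0\sigma\sqrt{\bar y}/2.$$

For example, take $\kappa=\sigma=1$, $\delta=0.9$ and $c(y)=y+y^2/25$. The left side is $1.2625$. Since $\bar y<25$, the right side is below $0.9$.

# 6 Disclosure Policy and Radical Innovation

Silence needs no enforcement. Suppose an experimenter can publish the payoff of his failure at a positive, uncompensated cost, in the spirit of Niehaus (2011). His own payoff does not depend on what his successors learn, so he never publishes. Under the condition of Proposition 3, an arbitrarily small cost of reporting thus replaces the stagnation of full transmission by perpetual innovation.

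Late generations benefit. With positive drift and perpetual innovation, generation $t$ has ex ante payoff at least $(1+\delta)Ez_t\ge(1+\delta)\kappa\underline y\,t$. With exact reports, Theorem 3 shows that this payoff is bounded in $t$.

Could a more elaborate policy sustain growth where silence fails? We answer this exactly for the *capacity-limited* cost

$$c(y)=c_0y\ \text{ for }y\le L,\qquad c(y)=\infty\ \text{ for }y>L,\tag{7}$$

where $L>0$, $\kappa>0$ and $0\le c_0\le\kappa$. Let $\theta=\kappa\sqrt L/\sigma$, and define

$$m(\theta)=\frac1\theta+\sum_{n\ge1}\frac1{\sqrt n}\int_0^\infty x\,e^{-\theta\sqrt n\,x}\phi(x)\,dx,$$

$$\Gamma(\theta)=\Big(1+\delta-\frac{c_0}\kappa\Big)\theta-\big(1+\delta-\delta e^{-\theta^2/2}\big)m(\theta).$$

**Theorem 5.** *Assume (7). For given $\delta$ and $c_0/\kappa$, the equation $\Gamma(\theta_c)=\delta\phi_0/2$ has a unique positive solution.*

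1. *If $\theta\ge\theta_c$, innovation is perpetual in every equilibrium under silence.*
2. *If $\theta<\theta_c$, the economy stagnates in every equilibrium under every disclosure rule.*

In units of $\sigma\sqrt L$, the number $m(\theta)$ is the limiting expected gap after a long run of failures, and $\Gamma(\theta)$ is the corresponding value of radical innovation. The threshold is not the point at which this value becomes positive. It must also beat $\delta\phi_0/2$, the value of the most tempting marginal experiment.

# 7 Extensions

We now show that the growth result needs both of its structural hypotheses.

## 7.1 Zero Drift

**Proposition 4.** *If $\kappa=0$, the economy stagnates in every equilibrium under every disclosure rule.*

Withholding bad news helps society cross bad stretches of a rising path. It cannot persuade Bayesian agents that a driftless path is rising.

## 7.2 Non-Monotone Reports

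Fix $0<p_0<p_1<1$. The *random test* channel draws an integer $k\ge1$ with probability $2^{-k}$ and reports $k$ together with a bit. The bit equals $1$ with probability $p_1$ if the shortfall exceeds $k$, and with probability $p_0$ otherwise. This channel has resolution zero, and all its likelihood ratios are close to one when $p_1$ is close to $p_0$.

**Proposition 5.** *Under the random test channel, the economy stagnates in every stationary equilibrium, for all parameters.*

A suitable sequence of weak tests can steer the posterior along a slowly turning trajectory that ends far below the record. A related acceleration of action minimizers by bounded time-dependent potentials appears in Khanin, Khmelev, and Sobolevskii (2005).

# 8 Conclusion

With positive drift and monotone reports, stagnation is inevitable for all costs exactly when bad news is unbounded. Adding noise to reports does not prevent it, whereas capping them can.

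Two questions remain open. For general costs and a given volatility, Theorems 3 and 4 leave an intermediate range of parameters undecided. We have also kept successes public throughout. If they too were transmitted coarsely, marginal innovation need not reveal a large gap, and perpetual cycles might become possible.

# Appendix

Let $\tau_k$ be the date of the $k$th radical innovation, with $\tau_k=\infty$ if there is none. These are stopping times for $(\mathcal F_t)$.

**Lemma 1.** *The economy stagnates if there are $n\ge1$ and $p>0$ such that, for every $k$, $P(\tau_{k+n}=\infty\mid\mathcal F_{\tau_k})\ge p$ on $\{\tau_k<\infty\}$.*

*Proof.* The number $K$ of radical innovations satisfies $P(K>in)\le(1-p)^i$. On $\{K=k\}$ the limiting record is at most $\max_{[0,k\bar y]}f$, whose $L^2$ norm is $O(k)$. Sum over $k$ using the Cauchy–Schwarz inequality. ∎

### Proof of Proposition 1

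Let $y$ be the chosen step and let $d=E[\rho_t\mid\mathcal F_t]$. We know that $y\le\bar y$. By (1),

$$0\le V_t^R\le j(0,y)-d,\qquad V_t^R\ge v(0)-2d.$$

Hence $d\le j(0,y)\le v(0)$ and $j(0,y)\ge v(0)/3$. By (2), the last inequality bounds $y$ away from zero.

For part 2, use

$$0\le E[v(\rho_t)\mid\mathcal F_t]\le v(0)P(\rho_t\le b\mid\mathcal F_t)+v(b)P(\rho_t>b\mid\mathcal F_t)$$

together with $v(b)<0$.

For part 3, Markov's inequality gives $\rho_t\le2v(0)$ with conditional probability at least $1/2$. Given $\mathcal H_t$, the new increment exceeds $2v(0)$ with probability at least $\Phi\big(-2v(0)/(\sigma\sqrt{\underline y})\big)$. ∎

### Proof of Proposition 2

Consecutive tried technologies are at most $\bar y$ apart. So for $x\le\bar x_t$, the law of $f(x)-z_t$ given $\mathcal H_t$ is $N(-d,s^2)$, with $d\ge0$ and $s\le\bar s:=\sigma\sqrt{\bar y}/2$. Therefore

$$\delta\phi_0s-(1+\delta)d\le E[w(f(x)-z_t)\mid\mathcal H_t]\le\delta\phi_0s-d.\tag{8}$$

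This proves the upper bound on $V_t^M$.

Generation 0 innovates radically, because $v(0)>0$. So for $t\ge1$ the record technology has a tried neighbor. At a small distance $h$ from the record toward that neighbor, $s$ has order $\sqrt h$, while $E[d\mid\mathcal F_t]=O(h)$. By (8), $V_t^M>0$.

Now suppose that $x_t$ is marginal and $J_t(x_t)\ge\varepsilon$. Then $E[s-d\mid\mathcal F_t]\ge\varepsilon$, so $s-d\ge\varepsilon/2$ with conditional probability at least $\varepsilon/(2\bar s)$. On this event, $s\ge\varepsilon/2$ and $d\le\bar s$. Hence $f(x_t)>z_t+\tilde\rho$ with conditional probability at least

$$p(\varepsilon)=\frac{\varepsilon}{2\bar s}\,\Phi\Big(-\frac{2(\tilde\rho+\bar s)}{\varepsilon}\Big).$$

After such a success, the gap is publicly known to exceed $\tilde\rho$ for as long as the frontier stays fixed. Every radical experiment then has negative value, so the frontier never moves again. ∎

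### Proof of Theorem 1

Let $T$ be the first date with a marginal experiment, and suppose that $P(T<\infty)>0$. The optimal value $V_t=\max\{V_t^R,V_t^M\}$ is always positive, by Proposition 2 and $v(0)>0$. So there are $n$ and $\varepsilon>0$ such that

$$Q=\{T\le n,\ V_t\ge\varepsilon\text{ for all }t\le T\}$$

has positive probability. By stationarity, $Q$ depends only on the path and the reporting noise.

The experiment at $\tau_k$ succeeds with conditional probability at least $p_*$. Suppose it does, and put $t=\tau_k+1$. Then $f(\bar x_t+\cdot)-z_t$ is a copy of $f$ independent of $\mathcal H_t$. Run a copy of the economy from date 0 on this path, using the reporting noise that the true economy uses from date $t$ on.

While both economies innovate radically, they have the same beliefs about the gap, the same steps, and the same reports. They assign the same values to corresponding technologies to the right of $\bar x_t$. The true economy has additional marginal options on the left.

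Consequently, the true economy makes a marginal experiment no later than the copy does, and its value is at least the copy's optimal value at that date. If the copy satisfies $Q$, this happens by date $t+n$ and the value is at least $\varepsilon$. Proposition 2 gives

$$P(\tau_{k+n+1}=\infty\mid\mathcal F_{\tau_k})\ge p_*P(Q)\,p(\varepsilon),$$

and Lemma 1 applies. ∎

### Proof of Theorem 2

Part 1 follows from Theorem 3.

For part 2, fix $a$ with $\Lambda(a)<\infty$. The stated cost has $\hat\rho=\delta^2\kappa^2/(4\eta(1+\delta))$ and $\bar y=O(1/\eta)$. So (5) holds for small $\eta$.

For part 3, note that $\bar y$ stays bounded as $\sigma\to0$. If $r<\hat\rho$, choose $a\in(r,\hat\rho)$ and apply Theorem 4. If $r>\hat\rho$, then (3) gives $r>\tilde\rho$ for small $\sigma$, and Theorem 3 applies. ∎

### Proof of Theorem 3

Choose $b\in(\tilde\rho,r)$. Take $\alpha$ from Proposition 1, and put $q=\Phi(-\kappa\sqrt{\bar y}/\sigma)$. Since $\Lambda(b)=\infty$, there are a set $A$ of reports and $D>0$ such that

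$$u=\sup_{\rho\le b}G(A\mid\rho),\qquad u'=\inf_{\rho\ge D}G(A\mid\rho)$$

satisfy $qu'>u/\alpha$.

Fix $k$, and condition throughout on $\mathcal F_{\tau_k}$ with $\tau_k<\infty$. Let $B_i$ be the event that the $i$th radical experiment takes place, fails, and has its report in $A$. Put

$$E_n=B_k\cap\dots\cap B_{k+n-1}\cap\{\tau_{k+n}<\infty\}\in\mathcal F_{\tau_{k+n}}.$$

**Step 1: Upper bound.** By Proposition 1, $\alpha P(E_n)\le P(E_n,\ \rho_{\tau_{k+n}}\le b)$. The gap at $\tau_{k+n}$ is at least the shortfall of the previous radical experiment, because intervening marginal experiments can only raise the record. Thus the last event requires $E_{n-1}$, followed by a shortfall of at most $b$ with a report in $A$. Its probability is at most $uP(E_{n-1})$. By induction,

$$P(E_n)\le(u/\alpha)^n.$$

**Step 2: Lower bound.** Let $C_i$ be the event that either $\tau_i=\infty$, or $B_i$ holds with a shortfall of at least $D$. Define

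$$q_D=\min_{y\in[\underline y,\bar y]}P(\kappa y+\sigma\sqrt y\,\xi\le-D)>0.$$

Then $P(C_k)\ge q_Du'$. On $C_{i-1}\cap\{\tau_i<\infty\}$, the gap at $\tau_i$ is at least $D$. Given $\mathcal H_{\tau_i}$, the next increment is nonpositive with probability at least $q$, and the report then lies in $A$ with probability at least $u'$. On $\{\tau_i=\infty\}$, the event $C_i$ holds automatically. Hence

$$P(C_k\cap\dots\cap C_{k+n-1})\ge q_D(qu')^n.$$

**Step 3: Comparison.** On this intersection, either $\tau_{k+n}=\infty$ or $E_n$ holds. Therefore

$$P(\tau_{k+n}=\infty)\ge q_D(qu')^n-(u/\alpha)^n.$$

The right side does not depend on $k$ and is positive for large $n$. Apply Lemma 1. ∎

### Proof of Proposition 4

Condition on $\mathcal F_{\tau_k}$ with $\tau_k<\infty$. By Brownian scaling, the event

$$\{f(\bar x_{\tau_k}+y)-f(\bar x_{\tau_k})\le-\sqrt n\ \text{ for all }y\in[n\underline y,n\bar y]\}$$

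has a probability $p>0$ that does not depend on $n$. On this event, either $\tau_{k+n}=\infty$ or $\rho_{\tau_{k+n}}\ge\sqrt n$. Proposition 1 gives $E[\rho_{\tau_{k+n}};\ \tau_{k+n}<\infty]\le v(0)$. So $P(\tau_{k+n}=\infty)\ge p-v(0)/\sqrt n$, and Lemma 1 applies for large $n$. ∎

### Proof of Proposition 5

By Proposition 4 we may assume $\kappa>0$. By Theorem 1 it suffices to rule out perpetual innovation, so suppose innovation is perpetual.

Every finite string of failures with specified reports has positive probability, and by stationarity it determines the steps taken. Fix $b>\tilde\rho$. After any such string, Proposition 1 requires posterior probability at least $\alpha$ on $\{\rho\le b\}$. We construct strings for which this probability tends to zero.

**Step 1: A target path.** Let $B=\log(p_1/p_0)$, and choose $\varepsilon>0$ with $8\varepsilon^2\le\sigma^2B/\bar y$. For $u_0\in(0,1)$, put $\nu(u)=\varepsilon/(1-u)$ on $[0,1-u_0]$, and $\nu=0$ on $(1-u_0,1]$. Define a concave function $\gamma$ by

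$$\gamma(0)=0,\qquad\gamma'(u)=-\kappa+\int_u^1\nu.$$

As $u_0$ falls from $1$ to $0$, the value $\gamma(1)$ rises continuously from $-\kappa$ to $\infty$. Choose $u_0$ just below the point where $\gamma(1)=0$, so that

$$0<\gamma(1)\int_0^1\nu\le4\varepsilon^2u_0.$$

By concavity, $\gamma>0$ on $(0,1]$.

For absolutely continuous $\chi$ with $\chi(0)=0$, let $I(\chi)=\int_0^1(\chi'+\kappa)^2/(2\sigma^2)$. Put $I=\infty$ on other paths. Writing $|\cdot|$ for Lebesgue measure, we claim that

$$\chi(1)=0\quad\Longrightarrow\quad I(\chi)+\frac B{\bar y}\,|\{\chi<\gamma\}|\ge I(\gamma)+\frac{\gamma(1)^2}{4\sigma^2}.\tag{9}$$

Assume $I(\chi)<\infty$, and put $e=\gamma-\chi$ and $\lambda=|\{e>0\}|$. Integration by parts gives

$$\sigma^2\big(I(\chi)-I(\gamma)\big)=\tfrac12\|e'\|_2^2-\int\nu e.$$

If $e$ has a zero $u_1\in[1-u_0,1]$, set $e_1=e^+\mathbf 1_{[0,u_1]}$. Otherwise $\lambda\ge u_0$, and we set $e_1=(e-\gamma(1))^+$. In both cases $\int\nu e\le\int\nu e_1+4\varepsilon^2\lambda$. Also $e_1(1)=0$, $|e_1'|\le|e'|$, and $e_1$ vanishes outside $\{e>0\}$. The Cauchy–Schwarz and Hardy inequalities give

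$$\int\nu e_1\le\varepsilon\sqrt\lambda\,\Big\|\frac{e_1}{1-u}\Big\|_2\le2\varepsilon\sqrt\lambda\,\|e'\|_2\le\tfrac14\|e'\|_2^2+4\varepsilon^2\lambda.$$

Since $\|e'\|_2\ge e(1)=\gamma(1)$, (9) follows.

**Step 2: The reports.** For large $X$, consider the string in which each experiment $x_i\le X$ fails, with bit $1$ and test level $k_i=\lceil X\gamma(x_i/X)\rceil$. Let $x_n>X-\bar y$ be the last of these experiments. With $R=-f$, the likelihood of the string is proportional to

$$\mathcal L_X=\prod_i\mathbf 1\{R(x_i)\ge0\}\exp\big(-B\,\mathbf 1\{R(x_i)\le k_i\}\big).$$

We have $\mathcal L_X=1$ on the event that $R(x)>X\gamma(x/X)+1$ throughout $[\underline y,X]$. Let $P'$ be the law under which $(R(x)-X\gamma(x/X))/\sigma$ is a standard Brownian motion on $[0,X]$. By the reflection principle, this event has $P'$-probability at least a constant times $X^{-1/2}$.

By the Cameron–Martin formula, $dP/dP'=\exp(-Z-XI(\gamma))$, where $Z$ is centered normal under $P'$ with variance $2XI(\gamma)$. Since $P'(Z>X^{2/3})=o(X^{-1/2})$,

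$$E\mathcal L_X\ge\exp\big(-XI(\gamma)-o(X)\big).\tag{10}$$

By Schilder's theorem, the paths $R(X\,\cdot)/X$ satisfy a large deviation principle in $C[0,1]$ with speed $X$ and good rate function $I$ (Dembo and Zeitouni 1998). Fix a continuous $\chi$ and $\zeta>0$. On a small neighborhood of $\chi$, and for large $X$, the variable $\mathcal L_X\mathbf 1\{R(x_n)\le b\}$ has two properties:

- It vanishes if $\chi(1)\ne0$.
- It is at most $\exp\big(-X(B/\bar y)(|\{\chi<\gamma\}|-\zeta)\big)$. To see this, approximate $\{\chi<\gamma\}$ from inside by finitely many closed intervals, and recall that steps are at most $\bar y$.

The variable is also at most $1$. Cover a large compact level set of $I$ by finitely many sufficiently small neighborhoods, as in the upper bound of Varadhan's lemma. With (9), this gives

$$E[\mathcal L_X;\ R(x_n)\le b]\le\exp\Big(-XI(\gamma)-\frac{X\gamma(1)^2}{4\sigma^2}+o(X)\Big).$$

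Dividing by (10), the posterior probability of $\{\rho\le b\}$ tends to zero. This is the required contradiction. ∎

# 9 Proof of Theorem 4

For nonnegative functions on $\mathbb R$, write $u\preceq h$ if $u(x')h(x)\le u(x)h(x')$ for all $x<x'$. If $h$ is positive on a right half-line and zero elsewhere, this says that $u/h$ is nonincreasing on that half-line. Between probability densities, $\preceq$ implies first-order stochastic dominance of $u$ by $h$.

Let $N_t$ denote convolution with the centered normal density $\phi_t$ of variance $t>0$. It preserves $\preceq$ (Karlin 1968). Indeed, for $\rho<\rho'$, the difference $N_tu(\rho)N_th(\rho')-N_tu(\rho')N_th(\rho)$ equals

$$\iint_{x<x'}\big[\phi_t(\rho-x)\phi_t(\rho'-x')-\phi_t(\rho-x')\phi_t(\rho'-x)\big]\big[u(x)h(x')-u(x')h(x)\big]\,dx\,dx',$$

and both brackets are nonnegative.

The key is the following lemma, proved in Section 9.1.

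**Lemma 2.** *Let $\ell$ be nondecreasing, zero on $(-\infty,0)$, and between $1$ and $\Lambda$ on $[0,\infty)$. There is a positive function $\psi$ on $\mathbb R$, with $0\le(\log\psi)'\le77\Lambda^2$, such that $N_t(\ell\psi)/\psi$ is nonincreasing on $[0,\infty)$ for every $t\ge1$.*

**Step 1: An envelope for all reports.** Let $T_s(\rho)=G([s,\infty)\mid\rho)$. Integrating (4) shows that $T_s$ is nondecreasing and that, as functions of $\rho\ge0$,

$$g(s\mid\cdot)\preceq T_s\preceq T_{s'}\qquad(s\le s').\tag{11}$$

The definition of $\Lambda$ then gives $T_s(\rho)\le\Lambda T_s(a)$ for all $\rho$. So the reports $s$ with $T_s(a)=0$ form a half-line, possibly empty, that has probability zero at every shortfall. We ignore them.

For the remaining reports, $T_s/T_s(a)$ lies between $1$ and $\Lambda$ on $[a,\infty)$. By (11), it is nondecreasing in $s$ there. Let $\ell$ be its supremum over $s$ on $[a,\infty)$, and put $\ell=0$ below $a$. Then $\ell$ is nondecreasing. Passing to the limit in (11) shows that

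$$g(s\mid\cdot)/\ell\ \text{ is nonincreasing on }[a,\infty)\text{ for every such }s.\tag{12}$$

**Step 2: Rescaling.** Put $y_*=\varepsilon/(8\kappa)$. Apply Lemma 2 with origin $a$ and unit of length $\sigma\sqrt{y_*}$. We obtain $\psi>0$ such that

$$N_{\sigma^2y}(\ell\psi)/\psi\ \text{ is nonincreasing on }[a,\infty)\text{ for all }y\ge y_*,\tag{13}$$

$$0\le(\log\psi)'\le\frac{77\Lambda^2}{\sigma\sqrt{y_*}}\le\frac\kappa{2\sigma^2}.\tag{14}$$

The last inequality follows from (5), because $8\cdot154^2<2\cdot10^5$.

**Step 3: Beliefs.** Suppose all experiments so far have been radical, with steps of at least $y_*$. We prove (6) for the current date.

At date 0, or after a success, the gap is known to be zero. Otherwise, let $y_1,\dots,y_n$ and $s_1,\dots,s_n$ be the steps and reports since the last success, or since the start if there has been none. A step $y$ taken at gap $\rho$ produces a value $\rho'$ of $z_t-f(x_t)$ with density

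$$\phi_{\sigma^2y}(\rho'-\rho+\kappa y)=\phi_{\sigma^2y}(\rho'-\rho)\,e^{-\kappa(\rho'-\rho)/\sigma^2}\,e^{-\kappa^2y/(2\sigma^2)}.$$

Each step is determined by public information. By Bayes' rule, the posterior density of the gap is therefore proportional to $e^{-\kappa\rho/\sigma^2}u_n(\rho)$, where

$$u_1=g(s_1\mid\cdot)\,\phi_{\sigma^2y_1},\qquad u_{i+1}=g(s_{i+1}\mid\cdot)\,N_{\sigma^2y_{i+1}}u_i,$$

and $g(s\mid\rho)=0$ for $\rho<0$.

We claim that $u_i\preceq\ell\psi$ for every $i$. For $i=1$ this follows from (12), because $\phi_{\sigma^2y_1}/\psi$ is nonincreasing on $[a,\infty)$. For the inductive step, write $N=N_{\sigma^2y_{i+1}}$. On $[a,\infty)$,

$$\frac{u_{i+1}}{\ell\psi}=\frac{g(s_{i+1}\mid\cdot)}{\ell}\cdot\frac{Nu_i}{N(\ell\psi)}\cdot\frac{N(\ell\psi)}{\psi}.$$

The three factors are nonnegative. They are nonincreasing by (12), by the induction hypothesis, and by (13), respectively. This proves the claim.

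Let $\beta=\kappa/(2\sigma^2)$. By the claim and (14), the ratio of the posterior density to $\ell(\rho)e^{-\beta\rho}$ is nonincreasing on $[a,\infty)$. Hence

$$E[(\rho_t-a)^+\mid\mathcal F_t]\le\frac{\int_0^\infty x\,\ell(a+x)e^{-\beta x}\,dx}{\int_0^\infty\ell(a+x)e^{-\beta x}\,dx}\le\frac\Lambda\beta.$$

This proves (6).

**Step 4: Incentives.** By (5) and (6), the expected gap is at most $a+\varepsilon/2$. The lower bound in (2) gives

$$V_t^R\ge(1+\delta)\big(\hat\rho-E[\rho_t\mid\mathcal F_t]\big)\ge\varepsilon/2.$$

Proposition 2 and (5) give $V_t^M\le\varepsilon/8$. So generation $t$ innovates radically. By (1), (2) and (5), its step $y$ satisfies

$$\varepsilon/2\le j(0,y)\le2\kappa y+\varepsilon/4,$$

so $y\ge y_*$. The hypothesis of Step 3 thus holds at the next date, and the theorem follows by induction. ∎

## 9.1 Proof of Lemma 2

The Stieltjes measure $d\ell$ is carried by $[0,\infty)$ and has mass at most $\Lambda$. Put $\lambda=3\Lambda$ and $A=37\Lambda$, and define

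$$q(x)=A\int e^{-|x-s|}\,d\ell(s),\qquad\omega(x)=\lambda+\int_x^\infty q,\qquad\psi(x)=\exp\int_0^x\omega.$$

Then $0\le q\le A\Lambda$ and $\lambda\le\omega\le\lambda+2A\Lambda\le77\Lambda^2$.

Fix $t\ge1$ and $\rho\ge0$, and let $p(x)=\psi(x)e^{-(x-\rho)^2/(2t)}$. We must show that $(N_t(\ell\psi))'(\rho)\le\omega(\rho)N_t(\ell\psi)(\rho)$. Since $d(\ell\psi)=\psi\,d\ell+\ell\psi\omega\,dx$, this is equivalent to

$$\int p\,d\ell\le\int p(x)\ell(x)\big(\omega(\rho)-\omega(x)\big)\,dx.$$

Now $\omega(\rho)-\omega(x)=A\int K_s(x)\,d\ell(s)$, where $K_s(x)=\int_\rho^xe^{-|x'-s|}\,dx'$ has the sign of $x-\rho$. Moreover $\ell\ge1$ to the right of $\rho$, and $\ell\le\Lambda$ everywhere. It therefore suffices to prove, for every $s$, that

$$p(s)\le A\,(I_+-\Lambda I_-),\qquad I_+=\int_\rho^\infty pK_s,\quad I_-=\int_{-\infty}^\rho p\,|K_s|.\tag{15}$$

The derivative $(\log p)'(x)=\omega(x)-(x-\rho)/t$ is at least $\lambda$ for $x\le\rho$, and it is positive for $x\le\rho+2$. Write $\eta=e^{-|\rho-s|}$.

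*The negative part.* For $d\ge0$, we have $|K_s(\rho-d)|\le\eta(e^d-1)$ and $p(\rho-d)\le p(\rho)e^{-\lambda d}$. Thus

$$\Lambda I_-\le\frac{\Lambda\,\eta\,p(\rho)}{\lambda(\lambda-1)}\le\frac{\eta\,p(\rho)}6.$$

Integrating over $[\rho+1,\rho+2]$ only,

$$I_+\ge p(\rho+1)K_s(\rho+1)\ge(1-e^{-1})\,\eta\,p(\rho+1)\ge\tfrac12\eta\,p(\rho+1).\tag{16}$$

Hence $I_+-\Lambda I_-\ge\frac23I_+$.

*The positive part.* Put $M=A\Lambda+1\ge38$. We show that $p(s)\le4\sqrt M\,I_+$.

If $s\le\rho$, then $p(s)\le\eta\,p(\rho)$. If $\rho<s\le\rho+1$, then $\eta\ge e^{-1}$ and $p(s)\le p(\rho+1)$. In both cases (16) gives $p(s)\le2e\,I_+\le4\sqrt M\,I_+$.

If $s>\rho+1$, let $h=M^{-1/2}\le1/2$. On $[s-h,s+h]$ we have

$$K_s\ge\int_{s-1}^{s-1/2}e^{-|x-s|}\,dx=e^{-1/2}-e^{-1}.$$

Also $(\log p)''=-q-1/t\ge-M$. So for $0\le d\le h$,

$$\frac{p(s+d)+p(s-d)}2\ge\sqrt{p(s+d)\,p(s-d)}\ge e^{-1/2}p(s).$$

It follows that $I_+\ge2h\,e^{-1/2}(e^{-1/2}-e^{-1})\,p(s)\ge h\,p(s)/4$, as claimed.

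Finally, $A^2-36A\Lambda=37\Lambda^2\ge36$, so $\frac23A\ge4\sqrt M$. This proves (15). ∎

## 9.2 Proof of Proposition 3

Suppose all past experiments were radical. Use the recursion in Step 3 with $g=\mathbf 1_{[0,\infty)}$, and let $h(\rho)=\rho^+$. For every $t>0$, the ratio

$$\frac{N_th(\rho)}{\rho}=1+\frac{E(\rho+\sqrt t\,\xi)^-}{\rho}$$

is decreasing on $(0,\infty)$. Since $u_1\preceq h$, induction gives $u_n\preceq h$, whatever the steps.

The posterior is therefore dominated by the density proportional to $\rho\,e^{-\kappa\rho/\sigma^2}$, whose mean is $2\sigma^2/\kappa$. By (2), $V_t^R\ge(1+\delta)(\hat\rho-2\sigma^2/\kappa)$. By hypothesis and Proposition 2, this exceeds $V_t^M$. So the next experiment is also radical, and the result follows by induction. ∎

# 10 Proof of Theorem 5

Under (7),

$$j(\rho,y)=(\kappa-c_0)y-\rho+\delta E(\kappa y-\rho+\sigma\sqrt y\,\xi)^+$$

is strictly increasing on $[0,L]$. Every radical step therefore equals $L=\bar y$. Put $s=\sigma\sqrt L$.

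**Step 1: The value after many failures.** Let $S_n$ be a random walk from $0$ with $N(-\theta,1)$ increments. Let $H_n=\{S_1,\dots,S_n\ge0\}$, and let $\mu_n$ be the law of $S_n$ given $H_n$, with mean $m_n$. Under silence, starting from a known gap of zero, $\mu_n$ is the law of $\rho/s$ after $n$ consecutive radical failures. The next radical experiment has value $s\Gamma_n$, where

$$\Gamma_n=E[w(-S_{n+1})\mid H_n]-\theta c_0/\kappa.$$

Since $w(u)=(1+\delta)u+\delta u^-$,

$$\Gamma_n=(1+\delta)(\theta-m_n)+\delta\,\frac{P(H_{n+1})}{P(H_n)}\,m_{n+1}-\frac{\theta c_0}{\kappa}.\tag{17}$$

We use the Gaussian case of a theorem of Iglehart (1974). It states that $P(H_n)\sim Cn^{-3/2}e^{-n\theta^2/2}$ for some $C>0$, and that $\mu_n$ converges weakly to the law with Laplace transform

$$u\mapsto\frac\theta{\theta+u}\exp\Big\{\sum_{n\ge1}\frac{e^{n\theta^2/2}}n\big(Ee^{-uS_n^+}-1\big)\Big\}.$$

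The mean of this law is $1/\theta+\sum_ne^{n\theta^2/2}E[S_n^+]/n$, which equals $m(\theta)$.

The map from $\mu_n$ to $\mu_{n+1}$ consists of a shift, a Gaussian convolution, and conditioning on $[0,\infty)$. It preserves the likelihood ratio order. Since $\mu_0$ is the point mass at $0$, the laws $\mu_n$ increase stochastically. Hence $m_n\uparrow m(\theta)$ and $\Gamma_n$ is nonincreasing. By (17), $\Gamma_n\downarrow\Gamma(\theta)$.

**Step 2: The threshold.** For $n\ge1$, the density of $\mu_n$ is proportional to $e^{-\theta\rho}$ times a function that does not depend on $\theta$. So $\mu_n$ decreases stochastically in $\theta$. Consequently

$$\Gamma_n+m_n=(1-c_0/\kappa)\theta+\delta\int E(\theta-\rho+\xi)^+\,\mu_n(d\rho)$$

is nondecreasing in $\theta$, and so is its limit $\Gamma+m$.

The series defining $m$ shows that $m$ is continuous and strictly decreasing from $\infty$ to $0$. Thus $\Gamma$ is continuous and strictly increasing. Its formula shows that it runs from $-\infty$ to $\infty$. This gives the unique $\theta_c$.

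**Step 3: Silence suffices when $\theta\ge\theta_c$.** As long as all experiments have been radical, $V_t^R\ge s\Gamma(\theta)\ge\delta\phi_0s/2$. By (8), a marginal experiment can reach the value $\delta\phi_0s/2$ only if two adjacent tried technologies both have payoff $z_t$. This has probability zero. By induction, every generation innovates radically.

**Step 4: No rule suffices when $\theta<\theta_c$.** Choose $n\ge1$ and $\varepsilon$ with

$$\max\{0,s\Gamma_n\}<\varepsilon<\delta\phi_0s/2.$$

Define $\eta>0$ by $\delta\phi_0s/2-(1+\delta)\eta/2=\varepsilon$. Fix any disclosure rule and any equilibrium.

The experiment at $\tau_k$ succeeds with conditional probability at least $p_*$. The next generation then has $V^R=v(0)$. If it chooses a marginal experiment, Proposition 2 ends radical innovation with probability at least $p(v(0))$. If it chooses a radical one, then with a fixed positive probability it succeeds and beats the record by at most $\eta$.

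Consider this last case. Put $t=\tau_k+2$ and condition on $\mathcal F_t$. By (8), the midpoint of $[\bar x_t-L,\bar x_t]$ has value at least $\varepsilon$. This remains true as long as subsequent experiments are radical failures, whatever is disclosed. Define

$$R_i=z_t-f(\bar x_t+iL),\qquad H=\{R_1,\dots,R_n\ge0\},\qquad Y=w(-R_{n+1})-c_0L.$$

The sequence $(R_i/s)$ has the law of $(S_i)$ and is independent of $\mathcal F_t$. Hence $E[Y;H]=s\Gamma_nP(H)$.

Let $F$ be the event that $H$ holds and generations $t,\dots,t+n$ all innovate radically. Since failures are publicly identified, $F\in\mathcal F_{t+n}$. On $F$, the value chosen by generation $t+n$ is $E[Y\mid\mathcal F_{t+n}]$, and optimality makes it at least $\varepsilon$. So $E[\varepsilon-Y;F]\le0$. By the Cauchy–Schwarz inequality,

$$(\varepsilon-s\Gamma_n)P(H)=E[\varepsilon-Y;H]\le E[\varepsilon-Y;H\setminus F]\le\|\varepsilon-Y\|_2\,P(H\setminus F)^{1/2}.$$

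Thus $P(H\setminus F)$ is bounded below by a positive constant that does not depend on the history or the rule.

On $H\setminus F$, one of the generations $t,\dots,t+n$ makes a marginal experiment, and the first to do so obtains a value of at least $\varepsilon$. Proposition 2 now gives a uniform positive lower bound on $P(\tau_{k+n+2}=\infty\mid\mathcal F_{\tau_k})$. Lemma 1 completes the proof. ∎
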